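# A Foster Theorem for the Approximated Effective $p$-Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurate the approximated $p$-resistance of Saito and Herbster is on a typical edge. Its worst-case error grows polynomially with the graph. We prove that for every weighted graph and every $p\ge2$, the approximated and exact $p$-resistance metrics, averaged over the edges, agree within a factor $40p$. The linear dependence on $p$ is optimal. The proof rests on a new localization theorem for electrical flows: in a graph with $m$ edges, at most $4m/t$ entries of the transfer current matrix have absolute value at least $t$. Its weighted form implies the known optimal $O(\log n)$ localization bound. We also ask whether reweighting the Laplacian removes the exceptional pairs. For unweighted graphs of bounded degree, one reweighting achieves a factor $O(p)$ on every edge. For all pairs and any $p>2$, we construct graphs on which every reweighting loses a power of $\log n$.

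## 1 Introduction

The effective $p$-resistance gives a family of distances on a graph, ranging from minimum cuts to shortest paths (Herbster and Lever, 2009; Alamgir and von Luxburg, 2011). Its definition involves one convex program for each pair of vertices. Saito and Herbster (2023) proposed to replace all these programs by one pseudoinverse $L^+$ of the graph Laplacian. They approximate the $p$-resistance metric $\rho$ by

$$\tilde\rho(i,j)=\|L^+\delta_i-L^+\delta_j\|_{G,q}^q,\qquad 1/p+1/q=1,$$

and cluster the vertices using $\tilde\rho$.

For an unweighted graph with $m$ edges, their guarantee is $1\le\tilde\rho/\rho\le m^{|1-q/2|}$. They observed much smaller errors on data, and their clustering worked best for large $p$.

The worst-case guarantee cannot explain this, because its order is attained. Join the ends of an edge $e$ by $k$ further disjoint paths of length $k$. A unit current across $e$ sends $1/(2k)$ along each path. Hence for $p\ge2$,

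$$\tilde\rho(e)\ge2^{-q}k^{2-q}=2^{-q}(m-1)^{1-q/2},\qquad \rho(e)\le1. \tag{1}$$

This example spends $k^2$ edges to spoil one. We therefore ask whether a graph can make the approximation poor on its edges as a whole. For the ordinary resistance, Foster's theorem determines the weighted sum over the edges. We look for a counterpart for $\tilde\rho$, and find that the error in this sum is bounded in terms of $p$ alone.

Our contributions are the following.

i) We prove a localization theorem for electrical flows whose constants do not depend on the graph (Thms. 3.2 and 3.3).

ii) We show that the worst possible error on average over the edges is $\Theta(p)$ for $p\ge2$ (Thm. 3.4 and Prop. 3.5). We also bound the average of $\tilde\rho$ over other distributions of pairs (Thm. 3.6).

iii) We show that reweighting gives a bound on every edge (Thm. 4.1).

iv) We show that no reweighting gives a constant factor on all pairs (Thm. 4.2).

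*The proofs are deferred to the Appendix.*

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. We write $d_i$ for the weighted degree and $w(E)$ for the total weight. The $i$-th coordinate vector is $\delta_i$. We orient each edge $e=ij$ arbitrarily and put $\chi_e=\delta_i-\delta_j$. The Laplacian and the graph $p$-seminorm are

$$L=\sum_e w_e\chi_e\chi_e^\top,\qquad \|h\|_{G,p}^p=\sum_e w_e|\chi_e^\top h|^p .$$

Throughout, $1<p<\infty$ and $1/p+1/q=1$, so $q-1=1/(p-1)$. Logarithms are natural.

The *$p$-resistance* is $r_{G,p}(i,j)=1/\min\{\|h\|_{G,p}^p:h_i-h_j=1\}$. Its power $\rho=r_{G,p}^{1/(p-1)}$ is a metric (Herbster, 2010). We write $R=r_{G,2}$ and call $v_i=L^+\delta_i$ the *coordinates* of the vertices. Then

$$R(i,j)=\|v_i-v_j\|_{G,2}^2,\qquad \tilde\rho(i,j)=\|v_i-v_j\|_{G,q}^q .$$

For an edge $e=ij$ we abbreviate $\rho(i,j)$ to $\rho(e)$, and similarly for other distances.

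Give edge $e$ the *cost* $\gamma_e=w_e^{1-q}$, and give a flow $\phi$ the cost $\mathcal E(\phi)=\sum_e\gamma_e|\phi_e|^q$. By convex duality, $\rho(i,j)$ is the least cost of a unit flow from $i$ to $j$ (Alamgir and von Luxburg, 2011). The approximation $\tilde\rho(i,j)$ is the cost of the unit electrical flow, so $\rho\le\tilde\rho$. We also have

$$r_{G,p}(i,j)\ge\frac1{\min(d_i,d_j)},\qquad r_{G,p}(i,j)\ge R(i,j)\ \text{ for }p\ge2. \tag{2}$$

For the first bound, test with $\delta_i$ and $-\delta_j$. For the second, test with the minimizer for $p=2$, whose values lie in an interval of length one.

The *transfer current matrix* has entries $\Pi_{ef}=\sqrt{w_ew_f}\,\chi_e^\top L^+\chi_f$. It is an orthogonal projection of rank $n-1$. Consequently

$$\sum_f\Pi_{ef}^2=\Pi_{ee}=w_eR(e),\qquad \sum_e w_eR(e)=n-1. \tag{3}$$

The last identity is Foster's theorem (Foster, 1949). We use $\|\cdot\|_2$ for both the Euclidean norm and the spectral norm.

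## 3 Localization and Approximating $p$-Resistance on Average

This section first decomposes the coordinates $v_i$ and derives localization bounds for $\Pi$. It then applies these bounds to the approximated $p$-resistance.

### 3.1 Localizing the Coordinates

Each coordinate splits into a part with small support and a remainder that changes little, on average, between adjacent vertices.

**Proposition 3.1.** *Let $\sigma$ be a nonnegative measure on $V$. There are decompositions $v_i=u_i+z_i$ such that*

$$\sigma(\operatorname{supp}u_i)\le1\ \text{ for every }i,\qquad \sum_{ij\in E}w_{ij}\|z_i-z_j\|_{G,2}^2\le\sigma(V).$$

Balancing the two parts gives a tail bound for the entries of $\Pi$.

**Theorem 3.2.** *For every $x\in\mathbb R_{\ge0}^E$ and $t>0$,*

$$\sum_{e,f}x_e^2x_f^2\,\mathbf 1\big[|\Pi_{ef}|\ge t\,x_ex_f\big]\le\frac{4\|x\|_2^2}{t}.$$

*In particular, at most $4m/t$ entries of $\Pi$ have absolute value at least $t$.*

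The order $m/t$ is attained by a cycle at $t=1/m$. Summing over the rows is necessary, since the row of $e$ in example (1) has $k^2$ entries of size $1/(2k)$.

The next theorem measures each entry against the corresponding diagonal entries. This lets us treat graphs whose resistances lie on many scales.

**Theorem 3.3.** *For $0<\tau<1$, define*

$$A^{(\tau)}_{ef}=|\Pi_{ef}|\,\mathbf 1\Big[|\Pi_{ef}|\ge\tau\sqrt{\Pi_{ee}\Pi_{ff}}\Big].$$

*Then $\|A^{(\tau)}\|_2\le10+40\log(1/\tau)$. Moreover, for every $y\in\mathbb R^E_{\ge0}$,*

$$\sum_{e,f}y_ey_f|\Pi_{ef}|^q\le40p\sum_e y_e^2\,\Pi_{ee}^{\,q-1}. \tag{4}$$

Let $|\Pi|$ be the entrywise absolute value of $\Pi$. The entries of $|\Pi|$ omitted from $A^{(\tau)}$ are dominated by a rank-one matrix of norm $\tau(n-1)$. Taking $\tau=1/n$ therefore recovers $\||\Pi|\|_2=O(\log n)$, the theorem of Gurel-Gurevich, Nachmias and Sachdeva (2026), with a larger constant.

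### 3.2 Average Accuracy of the Approximation

We now answer the question of Sec. 1.

**Theorem 3.4.** *For every connected weighted graph and every $p\ge2$,*

$$\sum_e w_eR(e)^{\frac1{p-1}}\;\le\;\sum_e w_e\,\rho(e)\;\le\;\sum_e w_e\,\tilde\rho(e)\;\le\;40p\sum_e w_eR(e)^{\frac1{p-1}}.$$

Thus the edge averages of $\tilde\rho$ and $\rho$ differ by a factor of at most $40p$. No assumption is made on the size, degrees, weights or expansion of the graph. The order of the factor is optimal.

**Proposition 3.5.** *For $p\ge2$, every edge of the unweighted hypercube of dimension $\lfloor p\rfloor$ satisfies $\tilde\rho(e)\ge(p/8)\rho(e)$.*

Prop. 3.1 also controls pairs that are not adjacent.

**Theorem 3.6.** *Let $p\ge2$. Let $(I,J)$ be a random pair of vertices, and let $T>0$ satisfy*

$$\mathbb E(h_I-h_J)^2\le T\,\|h\|_{G,2}^2/w(E)\quad\text{for all }h\in\mathbb R^V.$$

*Then*

$$\mathbb E\,\tilde\rho(I,J)\le4(p+1)\,T^{1-q/2}\big(\mathbb E\,R(I,J)\big)^{\frac1{p-1}}.$$

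For the two ends of a stationary $k$-step random walk we may take $T=k$, because $1-\xi^k\le k(1-\xi)$ for every eigenvalue $\xi\in[-1,1]$. The number of steps then takes the place of $m$ in the factor $m^{1-q/2}$.

For an edge $e$ drawn with probability $w_e/w(E)$ we have $T=1$. Write $d_{\max}$ and $\bar d$ for the maximum and average degrees. By (2) and (3),

$$\mathbb E\,\frac{\tilde\rho(e)}{\rho(e)}\le4(p+1)\Big(\frac{d_{\max}}{\bar d}\Big)^{\frac1{p-1}}. \tag{5}$$

In an unweighted regular graph, for example, the error exceeds $4(p+1)/\varepsilon$ on at most an $\varepsilon$ fraction of the edges.

The range $p\le2$ is elementary. The maximum principle gives $|\chi_f^\top L^+\chi_e|\le R(e)$, and hence $\tilde\rho(e)\le R(e)^{q-1}$. By (2) and (3),

$$\frac n2\le\sum_e w_e\,r_{G,p}(e)\le\sum_e w_e\,\tilde\rho(e)^{p-1}\le n-1 .$$

In this range the edge averages of the $p$-resistance and its approximation agree within a factor two.

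## 4 Reweighting the Laplacian

This section considers whether a better Laplacian removes the exceptional pairs. For conductances $c\in\mathbb R^E_{>0}$, let $L_c=\sum_e c_e\chi_e\chi_e^\top$ and

$$\tilde\rho_c(i,j)=\sum_f\gamma_f\,\big|c_f\chi_f^\top L_c^+(\delta_i-\delta_j)\big|^q .$$

This is the cost of the unit electrical flow for $c$, so $\tilde\rho_c\ge\rho$. The choice $c=w$ gives $\tilde\rho$. For any $c$, a pair is evaluated in $O(m)$ time from one pseudoinverse.

### 4.1 Accuracy on All Edges

**Theorem 4.1.** *For every connected weighted graph and $p\ge2$, there is $c$ such that $\tilde\rho_c(e)\le80p\,\gamma_e$ for every edge $e$. If the graph is unweighted, then every edge $ij$ satisfies*

$$\tilde\rho_c(i,j)\le80p\,\min(d_i,d_j)^{\frac1{p-1}}\rho(i,j).$$

### 4.2 A Lower Bound for All Pairs

One might hope to extend Thm. 4.1 from edges to all pairs. This is impossible.

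**Theorem 4.2.** *Fix $p>2$. There are arbitrarily large unweighted simple graphs, in which every edge has an endpoint of degree two, such that for every $c$,*

$$\max_{i\ne j}\frac{\tilde\rho_c(i,j)}{\rho(i,j)}\ge\frac{(\log n)^{1-q/2}}{(\log\log n)^3}.$$

On these same graphs, Thm. 4.1 gives a factor $160p$ on all edges. The obstruction is a conflict between scales. We build a two-terminal network in which accuracy on the internal pairs forces a small loss between the terminals. Substituting this network into its own edges multiplies the losses.

## 5 Related Work

This section compares our results with earlier work and identifies the ideas we borrow.

The approximation and its worst-case bound are due to Saito and Herbster (2023). Their appendix studies the graphs in (1) numerically. Kalman and Krauthgamer (2021) extended Foster's theorem to the exact $p$-resistance. In our notation, they showed that $\sum_e w_er_{G,p}(e)$ lies in $[n/2,n-1]$ for $p\le2$ and in $[n-1,m]$ for $p\ge2$. These bounds do not give an upper bound on $\tilde\rho$.

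Schild, Rao and Srivastava (2018) proved the localization bound $\||\Pi|\|_2=O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva (2026) improved it to $2\log n$. Interpolating their bound with Foster's theorem gives the edge case of Thm. 3.6 with a factor of order $(\log n)^{2-q}$ in place of $p$. Our theorems remove this dependence on $n$ by controlling each range of magnitudes separately.

Goranci, Henzinger, Räcke and Sricharan (2026) proved that for every capacitated graph and every $q$, some electrical routing is $O(\log n)$-competitive in $\ell_q$. With capacities $w_e^{1/p}$, this gives $c$ with $\tilde\rho_c\le O(\log n)^q\rho$ on all pairs. Thm. 4.2 shows that a power of $\log n$ is necessary even when only one pair is routed at a time. The use of Brouwer's theorem in Thm. 4.1 is their idea. Recursive edge substitution, used in Thm. 4.2, is a standard device for lower bounds in metric embeddings.

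The vectors $u_i$ in Prop. 3.1 solve an obstacle problem. They are the odometers of the divisible sandpile (Levine and Peres, 2009). The idea of deriving a weak-type estimate from an obstacle problem comes from Ouyang, Spector and Stockdale (2026). It was extended to Riesz transforms on manifolds by Chen, Jiang, Li and Li (2026), and on graphs by Wang (2026). These results concern first-order transforms. The matrix $\Pi$ is a second-order transform, and example (1) shows that it has no uniform weak-type $(1,1)$ bound. Our additional ingredient is a trace inequality that compares the obstacle problems of adjacent vertices.

## 6 Conclusion

We have shown that the approximated $p$-resistance metric is accurate within a factor $O(p)$ on average over the edges of any graph, for $p\ge2$, and that this order is optimal. Reweighting gives the same order on every edge of an unweighted graph of bounded degree. For $p>2$, it cannot give a constant factor on all pairs of every graph.

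The reweighting in Thm. 4.1 is an existence result, and we give no efficient algorithm for it. For all pairs, we have not determined here the exponent of $\log n$ between $1-q/2$ and $q$. We also do not know whether the degree ratio can be removed from (5).

# Appendix

## A Proof for Proposition 3.1

If $\sigma(V)\le1$, take $u_i=v_i$ and $z_i=0$. Otherwise, let $\mu_i$ minimize $\frac12(\delta_i-\mu)^\top L^+(\delta_i-\mu)$ over the nonempty compact polytope

$$\{\mu\in\mathbb R^V:\mathbf 1^\top\mu=1,\ \mu\le\sigma\}.$$

The constraints are linear, so Lagrange multipliers exist. Let $u_i\ge0$ be the multiplier of $\mu\le\sigma$. Then $L^+(\delta_i-\mu_i)-u_i$ is constant, and therefore

$$\delta_i=\mu_i+Lu_i,\qquad \mu_i=\sigma\ \text{ on }\operatorname{supp}u_i .$$

Put $z_i=v_i-u_i$.

**The support.** If $u_i(a)=0$, then $(Lu_i)(a)\le0$, so $\mu_i(a)\ge0$. Since $\mu_i$ has total mass one,

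$$\sigma(\operatorname{supp}u_i)=\mu_i(\operatorname{supp}u_i)\le1 .$$

**The remainder.** We have $u_i^\top\mu_i=u_i^\top\sigma$. Hence

$$(u_i-u_j)^\top(\mu_i-\mu_j)=u_i^\top(\sigma-\mu_j)+u_j^\top(\sigma-\mu_i)\ge0 .$$

Also $L(z_i-z_j)=\mu_i-\mu_j$. These two facts give

$$\|z_i-z_j\|_{G,2}^2=(\mu_i-\mu_j)^\top(z_i-z_j)\le(\mu_i-\mu_j)^\top(v_i-v_j).$$

Let $Q$ be the matrix with columns $\mu_i$. For $e=ij$, the right side is $\chi_e^\top Q^\top L^+\chi_e$. We sum with weights $w_e$ and use $L^+L=I-\mathbf 1\mathbf 1^\top/n$:

$$\sum_{ij\in E}w_{ij}\|z_i-z_j\|_{G,2}^2\le\operatorname{tr}(Q^\top L^+L)=\sum_i\mu_i(i)-1\le\sigma(V).\qquad\square$$

## B Proofs for Theorem 3.2 and Theorem 3.6

Fix $x\in\mathbb R^E_{\ge0}$ and $\lambda>0$. Apply Prop. 3.1 with $\sigma(a)=\lambda\sum_{f\ni a}x_f^2$. Let $N_{ij}$ be the set of edges with an endpoint in $\operatorname{supp}u_i\cup\operatorname{supp}u_j$. Outside $N_{ij}$ we have $\chi_f^\top(u_i-u_j)=0$. Thus, for all vertices $i,j$,

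$$\sum_{f\in N_{ij}}x_f^2\le\frac2\lambda,\qquad \sum_{f\notin N_{ij}}w_f\big(\chi_f^\top(v_i-v_j)\big)^2\le\|z_i-z_j\|_{G,2}^2. \tag{6}$$

Moreover,

$$\sum_{ij\in E}w_{ij}\|z_i-z_j\|_{G,2}^2\le2\lambda\|x\|_2^2. \tag{7}$$

### B.1 Proof for Theorem 3.2

The pairs $(e,f)$ with $f\in N_e$ contribute at most $2\|x\|_2^2/\lambda$. Any other pair contributes at most $\Pi_{ef}^2/t^2$. By (6) and (7), these terms sum to at most $2\lambda\|x\|_2^2/t^2$. Take $\lambda=t$. The final assertion is the case $x=\mathbf 1$. $\square$

### B.2 Proof for Theorem 3.6

Take $x_f=\sqrt{w_f}$. Apply the hypothesis to $h_i=\sqrt{w_f}\,\chi_f^\top z_i$ and sum over $f$. By (7), $\mathbb E\|z_I-z_J\|_{G,2}^2\le2\lambda T$.

Put $Z_f=|\chi_f^\top(v_I-v_J)|$. With $\lambda=t/\sqrt T$, (6) gives

$$\mathbb E\sum_f w_f\mathbf 1[Z_f\ge t]\le\frac2\lambda+\frac{2\lambda T}{t^2}=\frac{4\sqrt T}{t}.$$

Let $\bar R=\mathbb ER(I,J)=\mathbb E\sum_f w_fZ_f^2$. We may assume $\bar R>0$, and we put $t_0=\bar R/(4\sqrt T)$. Since $q\le2$, we have $Z^q\le\min(Z,t_0)^q+t_0^{q-2}Z^2$ for $Z\ge0$. Therefore

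$$\mathbb E\tilde\rho(I,J)\le\int_0^{t_0}qt^{q-1}\frac{4\sqrt T}{t}\,dt+t_0^{q-2}\bar R=4(p+1)\sqrt T\,t_0^{q-1}.$$

This is at most $4(p+1)T^{1-q/2}\bar R^{q-1}$. $\square$

## C Proofs for Theorem 3.3 and Theorem 3.4

### C.1 Proof for Theorem 3.3

The matrix $A=A^{(\tau)}$ is symmetric and nonnegative, so it suffices to bound $x^\top Ax$ for strictly positive $x$. Put

$$\beta_e=\frac{\Pi_{ee}}{x_e^2},\qquad \kappa_{ef}=\frac{|\Pi_{ef}|}{\sqrt{\Pi_{ee}\Pi_{ff}}}\in[0,1].$$

**Different scales.** Suppose $\beta_f\ge\tau^{-2}\beta_e$. The definition of $A$ gives

$$x_ex_fA_{ef}\le\frac{\Pi_{ef}^2}{\tau\sqrt{\beta_e\beta_f}}\le\frac{\Pi_{ef}^2}{\beta_e}.$$

By (3), the sum over such $f$ is at most $x_e^2$. These pairs and their transposes contribute at most $2\|x\|_2^2$.

**Comparable scales.** For every remaining pair, both edges lie in one of the sets

$$F_k=\{e:\tau^{-2k}\le\beta_e<\tau^{-2k-4}\},\qquad k\in\mathbb Z .$$

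Give $(e,f)\in F_k\times F_k$ the mass $x_e^2x_f^2$, and call this measure $\nu$. Put $Z=|\Pi_{ef}|/(x_ex_f)=\kappa_{ef}\sqrt{\beta_e\beta_f}$. If $A_{ef}\ne0$, then $Z\in[a,b]$, where $a=\tau^{1-2k}$ and $b=\tau^{-5}a$. Thm. 3.2, applied to $x\mathbf 1_{F_k}$, yields

$$\sum_{e,f\in F_k}x_ex_fA_{ef}\le a\,\nu(Z\ge a)+\int_a^b\nu(Z\ge t)\,dt\le4\Big(1+5\log\frac1\tau\Big)\sum_{e\in F_k}x_e^2 .$$

Each edge lies in two of the sets $F_k$. Adding all contributions gives $\|A\|_2\le10+40\log(1/\tau)$.

**The $q$-th power.** Since $(p-1)(q-1)=1$,

$$|\Pi_{ef}|\,\kappa_{ef}^{q-1}=\int_0^1A^{(s^{p-1})}_{ef}\,ds .$$

The matrix on the left therefore has norm at most $10+40(p-1)\le40p$. Evaluating its quadratic form at $x_e=y_e\Pi_{ee}^{(q-1)/2}$ gives (4). $\square$

### C.2 Proof for Theorem 3.4

The first two inequalities hold term by term, by Sec. 2. For the third, take $y_e=w_e^{1-q/2}$ in (4). The left side becomes

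$$\sum_{e,f}w_ew_f|\chi_f^\top L^+\chi_e|^q=\sum_e w_e\tilde\rho(e).$$

On the right, $y_e^2\Pi_{ee}^{q-1}=w_eR(e)^{q-1}$. $\square$

## D Proof for Proposition 3.5

Let $d=\lfloor p\rfloor$. By symmetry, consider the edge from $(0,\mathbf 0)$ to $(1,\mathbf 0)$. Let $L'$ be the Laplacian of $\{0,1\}^{d-1}$, and let $h$ solve $(L'+2I)h=\delta_{\mathbf 0}$. The unit current $\phi$ has potential $h(y)$ at $(0,y)$ and $-h(y)$ at $(1,y)$. Summing the equation gives $\sum_yh(y)=1/2$.

Let $g$ be the Hamming weight, so that $L'g=2g-(d-1)\mathbf 1$. Then

$$0=g(\mathbf 0)=h^\top(L'+2I)g=4h^\top g-(d-1)/2 .$$

It follows that $h^\top L'g=-(d-1)/4$. Since $g$ changes by one across each edge, each of the two subcubes contributes at least $(d-1)/4$ to $\|\phi\|_1$. The edges between them contribute at least one. Thus $\|\phi\|_1\ge(d+1)/2\ge p/2\ge1$.

Finally, $m=d2^{d-1}\le4^{p-1}$. Hölder's inequality gives $\tilde\rho(e)\ge\|\phi\|_1^q\,m^{1-q}\ge p/8$, while $\rho(e)\le1$. $\square$

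## E Proof for Theorem 4.1

Let $\mathcal P$ be the set of probability vectors $\nu$ on $E$ with all $\nu_e\ge1/(2m)$. For $\nu\in\mathcal P$, define $c$ by $\gamma_ec_e^{q/2}=\sqrt{\nu_e}$. Let $\Pi^c$ be the transfer current matrix for $c$.

The unit current across $e$ has value $\sqrt{c_f/c_e}\,\Pi^c_{ef}$ on $f$. Hence

$$J_e(\nu):=\frac{\tilde\rho_c(e)}{\gamma_e}=\sum_f\sqrt{\frac{\nu_f}{\nu_e}}\,|\Pi^c_{ef}|^q .$$

By (4) and $\Pi^c_{ee}\le1$, we have $\sum_e\nu_eJ_e(\nu)\le40p$.

Each $J_e$ is positive and continuous. The map

$$\nu\mapsto\Big(\frac1{2m}+\frac{\nu_eJ_e(\nu)}{2\sum_f\nu_fJ_f(\nu)}\Big)_{e\in E}$$

sends $\mathcal P$ to itself, so it has a fixed point by Brouwer's theorem. At that point, $J_e\le2\sum_f\nu_fJ_f\le80p$ for every $e$. The unweighted statement follows from (2). $\square$

## F Proof for Theorem 4.2

Here $1<q<2$, and $\lesssim$ hides constants depending only on $p$. We specify networks by their costs $\gamma_e$, which determine the weights.

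### F.1 The Basic Network

Let $K=3\cdot2^k$ with $k$ large. Set

$$\Lambda=(\log K)^2,\quad S=\big\lceil(100^qK\Lambda^{q-1})^{1/(2-q)}\big\rceil,\quad M=KS,$$

$$B=\Lambda S/K,\quad \varepsilon=(\Lambda S)^{-2},\quad \eta=1/(100K).$$

Then $S/K\to\infty$, and

$$MB^{1-q}=K^qS^{2-q}\Lambda^{1-q}\ge K\eta^{-q}. \tag{8}$$

The network $H$ has terminals $s,t$ and *rail vertices* $0,\dots,2M$. Give $s$, $i$ and $t$ the heights $-M$, $i$ and $3M$. Edges point upward, and $\Delta_e$ is the height difference along $e$. The edges and a reference flow $F$ from $s$ to $t$ are as follows.

| Edges | $F_e$ |
|---|---|
| *rail edges* $(i-1,i)$, for $1\le i\le2M$ | $1$ |
| *spokes* $(s,i)$ and $(i,2M)$, for $1\le i\le M$ | $B$ |
| *spokes* $(0,i)$ and $(i,t)$, for $M<i<2M$ | $B$ |
| the *chord* $(0,2M)$ | $MB$ |
| $(s,0)$ | $1+(2M-1)B$ |
| $(2M,t)$ | $1+2MB$ |

There are $6M+1$ edges, and $F$ has value at most $3MB$. Each interior rail vertex has exactly one spoke to $0$ or $2M$, which we call its *inner spoke*.

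Define $\gamma_e=\Delta_eF_e^{1-q}$. Rail edges have cost one, spokes have cost at least $MB^{1-q}$, and the chord has cost $2M^{2-q}B^{1-q}$.

Let $\theta$ be an $s$–$t$ flow with the same value as $F$. Then $\sum_e\Delta_e(\theta_e-F_e)=0$, so

$$\mathcal E(\theta)-\mathcal E(F)=\sum_e\Delta_eF_e\,\psi(\theta_e/F_e),\qquad \psi(z)=|z|^q-1-q(z-1). \tag{9}$$

We have $\psi(z)\gtrsim\min(|z-1|,|z-1|^2)$. In particular, $F$ is optimal. Its cost is $4M$ times its value, so $\mathcal E(F)\le12M^2B$.

**Lemma F.1.** *Let $K$ be sufficiently large. Give $H$ arbitrary positive conductances. Add a resistor of conductance $c_0\ge0$ between $s$ and $t$, whose flow has no cost. Suppose that the unit current between any two rail vertices $x<y$ costs at most $K(y-x)$. Then the unit current from $s$ to $t$ in $H$ alone costs at least $(1+\varepsilon)\rho_H(s,t)$.*

### F.2 Proof for Lemma F.1

Let $\theta$ be the electrical $s$–$t$ flow in $H$ with the same value as $F$. Suppose that $\mathcal E(\theta)<(1+\varepsilon)\mathcal E(F)$. We will show that the rail cannot support the potential differences produced by $\theta$.

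**Step 1: $\theta$ is close to $F$.** By (9),

$$\sum_{\rm spokes}\psi(\theta_e/B)\le12\varepsilon M=o(1),\qquad \psi\Big(\frac{\theta_{\rm chord}}{MB}\Big)\le6\varepsilon,\qquad \sum_{\rm rail}\psi(\theta_e)\le\frac{12M}\Lambda .$$

For large $K$, every spoke therefore has $|\theta_e/B-1|\le1/2$, and the chord carries at least $MB/2$. Also $\sum_{\rm rail}|\theta_e|\lesssim M$. By Cauchy–Schwarz,

$$\sum_{\rm spokes}|\theta_e-B|\lesssim BM\sqrt\varepsilon=S .$$

Split the rail into $2S$ *blocks* of $K$ edges. At an interior vertex, the rail flow changes by the difference of the two spoke flows. A maximum is at most the mean plus the total variation, so

$$\sum_{\text{blocks }X}\max_{e\in X}|\theta_e|\lesssim M/K+S\lesssim S. \tag{10}$$

Let $U$ be the oscillation of the potential of $\theta$ on the rail vertices. It is positive because the chord carries flow. Put $r_0=2U/B$. By Ohm's law, every inner spoke has resistance at most $r_0$, and the chord has resistance at most $r_0/M$.

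For a rail interval $X$, write $r(X)$ for the sum of its edge resistances. Steps 2–5 prove that

$$r(X)\lesssim r_0\log K/K\quad\text{for every block }X. \tag{11}$$

**Step 2: currents between rail vertices.** Let $\phi$ be the unit current from $x$ to $y>x$, with the added resistor present. Let $g$ be its potential, normalized by $g(0)=0$. The cost hypothesis and (8) give

$$\sum_{\rm spokes}|\phi_e|^q\le\eta^q(y-x),\qquad |\phi_{\rm chord}|\le\eta M. \tag{12}$$

Consequently $|g(2M)|\le\eta r_0$. If $e$ is the inner spoke of $i$, then

$$|g(i)|\le r_0(\eta+|\phi_e|). \tag{13}$$

On the rail, put $\zeta_e=\phi_e-1$ between $x$ and $y$, and $\zeta_e=\phi_e$ elsewhere. Across an interior vertex, $\zeta$ changes by at most the sum of $|\phi_e|$ over its two spokes.

**Step 3: single edges.** Take a rail edge $e=(x,x+1)$ and $y=x+1$. Every spoke carries at most $\eta$ in absolute value.

There are $5K$ consecutive rail edges immediately to one side of $e$. The total cost is at most $K$, so one of them has $|\phi|\le5^{-1/q}<1/2$. Between that edge and $e$, $\zeta$ changes by at most $10K\eta=1/10$. Hence $\phi_e\ge2/5$.

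Both ends of $e$ have $|g|\le2\eta r_0$. Thus $e$ has resistance at most $10\eta r_0$.

**Step 4: two separated intervals.** Let $1\le\ell\le K/6$ be an integer. Let $X,X'$ be intervals of $\ell$ edges inside an interval of $6\ell$ edges, with at least $2\ell$ edges between them. We claim that

$$\min\{r(X),r(X')\}\le20\eta r_0. \tag{14}$$

Extend each interval by $\ell$ edges on both sides, stopping at the ends of the rail. The extensions $\hat X,\hat X'$ are edge-disjoint and lie in an interval of at most $8\ell$ edges. Let $x,y$ be the ends of $\hat X$, so that $y-x\le3\ell$. By (12) and Hölder's inequality, $\zeta$ varies on the containing interval by at most

$$(16\ell)^{1/p}(3\ell)^{1/q}\eta\le16\ell\eta<1/10 .$$

If $\zeta\ge-3/5$ throughout $\hat X$, then $\phi\ge2/5$ throughout $\hat X$. Otherwise $\phi=\zeta<-1/2$ throughout $\hat X'$. In either case there is $Y\in\{X,X'\}$ such that $\phi$ has constant sign and absolute value at least $2/5$ on $\hat Y$.

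On each side of $Y$, the extension either reaches an end of the rail or contains $\ell$ interior vertices. In the latter case, (12) shows that one of their inner spokes has $|\phi_e|\le3\eta$. By Step 2, each side therefore contains a vertex with $|g|\le4\eta r_0$. The potential difference between these two vertices is at least $\frac25r(Y)$. This proves (14).

**Step 5: blocks.** Let $a(\ell)$ be the largest value of $r(X)$ over intervals of $\ell$ edges. Cut an interval of $6\ell$ edges into six equal pieces. By (14), all pieces with resistance above $20\eta r_0$ lie among three consecutive pieces. Hence

$$a(6\ell)\le a(3\ell)+60\eta r_0 .$$

Step 3 gives $a(3)\le30\eta r_0$. Taking $\ell=1,2,4,\dots,2^{k-1}$ gives $a(K)\le(30+60k)\eta r_0$, which is (11).

**Step 6: contradiction.** The oscillation $U$ is at most the total variation of the potential along the rail. By (10) and (11),

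$$U\lesssim\frac{r_0\log K}{K}\,S=\frac{2U\log K}{\Lambda}=\frac{2U}{\log K}.$$

Since $U>0$, this is impossible for large $K$. $\square$

### F.3 Multiplying the Loss

Rescale the costs so that $\rho_H(s,t)=1$. Let $H_0$ be one edge of cost one. Obtain $H_{j+1}$ from $H$ by replacing each edge $e$ with a copy of $H_j$ whose costs are multiplied by $\gamma_e$. By induction, the least cost of a unit flow between the terminals of $H_j$ is one.

Let $N=\lceil2\varepsilon^{-1}\log K\rceil$, so that $(1+\varepsilon)^N>K$. Suppose that conductances $c$ on $H_N$ satisfy $\tilde\rho_c\le K\rho$ on all pairs. We prove the following by induction on $j$: in each constituent copy of $H_j$ with cost multiplier $\alpha$, the unit current between its terminals, computed within that copy, costs at least $\alpha(1+\varepsilon)^j$.

The case $j=0$ is immediate. For $j\ge1$, the copy meets the rest of the graph only at its terminals. The rest therefore acts as one resistor of conductance $c_0\ge0$. Each subcopy of $H_{j-1}$ also acts as one resistor, and these resistors define conductances on $H$.

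A flow of value $\phi_e$ through the subcopy for $e$ costs at least $\alpha\gamma_e|\phi_e|^q$. Also, $\rho_{H_N}(x,y)\le\alpha\rho_H(x,y)$ for rail vertices $x,y$ of the copy. Thus the unit current from $x$ to $y$ in the reduced network costs at most $K\rho_H(x,y)$.

Before rescaling, $\rho_H(x,y)\le|y-x|$, so Lemma F.1 applies. The unit terminal current $\theta$ in $H$ satisfies $\sum_e\gamma_e|\theta_e|^q\ge1+\varepsilon$. By the induction hypothesis, its actual cost in the copy is at least

$$\sum_e\alpha\gamma_e(1+\varepsilon)^{j-1}|\theta_e|^q\ge\alpha(1+\varepsilon)^j .$$

This completes the induction. At $j=N$ it contradicts the assumed bound for the terminals. Hence every $c$ has a pair in $H_N$ with ratio greater than $K$.

### F.4 Removing the Weights

Scale the costs of $H_N$ so that the smallest is two. Replace each edge of cost $\gamma$ by a path of $\lceil\gamma\rceil$ unweighted edges. The resulting graph is simple, and every edge has an endpoint of degree two.

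The cost of any flow between original vertices increases by a factor between one and two. Arbitrary conductances on the paths combine in series to give conductances on $H_N$. Every reweighting of the new graph therefore has a pair with ratio greater than $K/2$.

The graph $H_N$ has $(6M+1)^N$ edges, and its cost ratios are at most $K^{O_p(N)}$. The number $n$ of vertices in the new graph thus satisfies

$$K\le N\le\log n\lesssim N\log K\lesssim(K\Lambda)^{2/(2-q)}(\log K)^2 .$$

It follows that

$$\frac{(\log n)^{1-q/2}}{(\log\log n)^3}\lesssim\frac{K(\log K)^{4-q}}{(\log K)^3}=K(\log K)^{1-q}.$$

Since $q>1$, the left side is less than $K/2$ for all large $K$. $\square$
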